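# Regret Exponents of Reinforcement Learning for Temporal Logic Specifications under a Fixed Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners for linear temporal logic (LTL) run each policy up to a finite deadline, but are judged by the satisfaction probability of its infinite run. The known square-root regret guarantee lets the deadline grow without bound. We determine what is achievable when it is fixed. Consider a finite Markov decision process (MDP) with a given graph and minimum transition probability, and learners that play positional policies on its product with a Rabin automaton. For every formula and deadline, the minimax regret after $K$ episodes is either $O(\log^2K)$ or $\Theta(K^\alpha)$ with
$$\alpha\in\{1,\ 2/3,\ 1/2,\ 2/5,\ 2/7,\ 2/9,\dots\},$$
where the constants depend on the instance. One nine-state graph realizes every case. A deadline equal to the size of the product always gives $O(\sqrt K)$. In contrast, formulas of length $O(n^2)$ can force $\Theta(K^{2/3})$ for all deadlines from $3$ to $2^{2^n}$. The classification extends to arbitrary policies if every end component of the product has value zero or one. Without this condition the extension fails: we give an instance with regret $\Theta(K^{4/7})$.

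## 1 Introduction

We study online learning of a policy that maximizes the probability of satisfying an LTL formula in an MDP with unknown transition probabilities. Majumdar, Salamati and Soudjani (2025) introduced a regret formulation of this problem. In each episode the learner executes a policy until a deadline, and pays the gap between the optimal satisfaction probability and that of its policy. Given a minimum transition probability $p_{min}$, they state a regret bound of order $\sqrt K$, up to logarithms. Their deadlines grow with the episode number and are bounded by a quantity of order $|S||Q|\,p_{min}^{-|S||Q|}\log K$. Here $S$ and $Q$ are the state sets of the MDP and the automaton.

Implementations usually cap the length of an episode, so we ask how far the deadline can be shortened and what this costs. The difficulty is that optimal policies may reach a decisive transition only after the deadline. To observe that transition, the learner must then play badly on purpose.

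We first classify the minimax regret for every graph, formula, $p_{min}$ and fixed deadline $H$ (Thm. 4.1). The theorem covers the positional policies used by Majumdar et al., and any larger finite class of finite-memory policies. Apart from a polylogarithmic case, the rates are $K$, $\sqrt K$, and $K^{2/(j+2)}$ for odd $j$. The upper and lower bounds for these rates match up to constant factors.

We then locate the deadlines at which the rate changes (Thms. 5.1 and 5.2). The deadline $|S|$ gives $O(K^{2/3})$, and the deadline $|S||Q|$ gives $O(\sqrt K)$. Neither deadline depends on $K$ or $p_{min}$. For reach-avoid formulas, $|S|$ already gives $O(\sqrt K)$. For general LTL, the deadline needed for $O(\sqrt K)$ can be doubly exponential in a power of the formula length, even with nine states and arbitrary policies.

Finally, we extend the classification to arbitrary policies when all end components of the product have value zero or one, which includes all safety formulas (Thm. 5.3). This condition cannot simply be dropped (Thm. 5.4).

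All rates concern the dependence on $K$. The constants depend on the rest of the instance and can be very large, and we do not claim computational efficiency.

## 2 Related Work

Our results touch four lines of research.

**Learning for LTL With Guarantees:** Without assumptions on the MDP, general LTL objectives admit no probably approximately correct (PAC) learner (Yang et al., 2022; Alur et al., 2022). PAC guarantees are available given a minimum transition probability or a recurrence time (Ashok et al., 2019; Perez et al., 2024). Convergence in the limit needs neither (Palasamudram et al., 2026). Our protocol is that of Majumdar et al. (2025), who give no lower bound. Our proofs do not use their theorems.

**Regret With Fully Observed Episodes:** Square-root bounds are known for reward machines (Lin and Zhang, 2024) and, with no dependence on the horizon, for tabular MDPs (Zhou et al., 2026). In these settings the learner sees every transition on which its policy is judged, so the difficulty studied here does not arise.

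**Partial Monitoring:** The closest result is the classification of finite partial-monitoring games into the rates $0$, $\sqrt K$, $K^{2/3}$ and $K$ (Bartók et al., 2014). Finite linear games have the same four rates, up to logarithms (Kirschner et al., 2023). We borrow from this work the decomposition into optimality cells, the distinction between local and global observability, and the testing argument. Their losses are linear in the unknown parameter. Ours are rational, which produces infinitely many further rates. Lattimore (2022) obtains every exponent in $[1/2,1]$ for games with infinitely many outcomes, and the exponent $4/7$ for Rustichini's notion of regret. Foster et al. (2021) bound regret in general models by a variational quantity, without listing the possible exponents.

**Probabilistic Verification:** Satisfaction probabilities in parametric Markov chains are rational functions (Daws, 2004). Our formulas use two familiar devices: comparing blocks of a word with a later block (Kupferman and Vardi, 2005), and checking a controller's output with random moves (Courcoubetis and Yannakakis, 1995).

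## 3 Preliminaries

**Notation:** Distances use the maximum norm. The positive constants $c$ and $C$, and those in asymptotic notation, may depend on the graph, formula, policy class, $p_{min}$ and $H$. They do not depend on $K$ or on the unknown probabilities.

**MDPs:** Fix a finite labeled graph $\chi=(S,A,E)$ with initial state $s_{\mathsf{init}}$, and $p_{min}\in(0,1)$. For a pair $z=(s,a)$, let $\mathcal T_z$ be the set of distributions on its successors whose entries are all at least $p_{min}$. We assume it is nonempty.

If $\mathcal T_z$ is a single point, it gets no coordinates. Otherwise we use all but one of the probabilities as coordinates. The unknown parameter $\theta$ then ranges over a compact convex set $\mathcal T=\prod_z\mathcal T_z\subset\mathbb R^d$ with nonempty interior $\mathcal T^\circ$. The learner knows $\chi$. App. A removes this assumption for positional learners when $H\ge|S|$.

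**Linear Temporal Logic:** We use the operators $\bigcirc$, $\mathsf U$, $\Diamond$ and $\Box$ with their usual meaning. Fix a formula $\varphi$ and a deterministic Rabin automaton for it with state set $Q$. One can take $|Q|\le2^{2^{O(|\varphi|)}}$.

A policy is a map $\pi:S^+\to A$. Write $v_\pi(\theta)$ for its probability of satisfying $\varphi$, and put $v^*=\sup_\pi v_\pi$ and $\Delta_\pi=v^*-v_\pi$. Let $\Pi_{\rm pos}$ be the set of policies that are positional on the product $S\times Q$.

We use the following standard facts (Baier and Katoen, 2008; Chatterjee et al., 2005).

- For each $\theta$, some policy in $\Pi_{\rm pos}$ is optimal from every product state. For an until formula $\neg\mathsf{Avoid}\,\mathsf U\,\mathsf{Goal}$, some map $S\to A$ is optimal.
- The sets of product states with optimal value zero and one do not depend on $\theta$. One positional policy wins almost surely from all states of value one, for all $\theta$.

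**Policy Classes:** A class $\Pi\supseteq\Pi_{\rm pos}$ is *admissible* if $\mathcal V=\{v_\pi:\pi\in\Pi\}$ is a finite set of rational functions whose denominators have no zero on $\mathcal T$.

Every finite class of finite-memory policies containing $\Pi_{\rm pos}$ is admissible. Indeed, the graph of the induced Markov chain does not depend on $\theta$, so Cramer's rule gives one expression for $v_\pi$ on all of $\mathcal T$.

**Regret Analysis:** Fix a deadline $H\ge1$. The learner knows $K$. In episode $k$ it chooses $\pi_k\in\Pi$, possibly at random, and observes the first $H$ transitions from $s_{\mathsf{init}}$. Its regret and the minimax regret are
$$R(K)=\sum_{k=1}^K\Delta_{\pi_k}(\theta),\qquad \mathcal R(K)=\inf_{\text{learners}}\ \sup_{\theta\in\mathcal T}\ \mathbb E_\theta R(K).$$
A randomized policy is a mixture of deterministic ones. So when $\Pi$ contains all policies, allowing randomized policies does not change $\mathcal R(K)$.

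Let $O_\pi$ be the set of pairs that $\pi$ plays with positive probability in its first $H$ steps, and let $O=\bigcup_{\pi\in\Pi}O_\pi$. These sets do not depend on $\theta$. An episode with policy $\pi$ samples each $z\in O_\pi$ with probability at least $p_{min}^H$.

## 4 Learning under a Fixed Deadline

> **Problem 1** [Minimax Regret for a Fixed Deadline]. Given $\chi$, $\varphi$, $p_{min}$, $H$ and an admissible class $\Pi$, determine the growth of $\mathcal R(K)$.

### 4.1 Methodology

We divide $\mathcal T$ according to which value function is optimal and assign an exponent to each boundary. We then give a learner that attains the largest of these exponents.

**Constructing cells and walls:** Write each nonzero difference $f-g$, with $f,g\in\mathcal V$, as a quotient whose denominator has no zero on $\mathcal T$. Let $\mathcal P$ be the finite set of irreducible real factors of the numerators, taken up to scalars. Let $Z$ be the union of their zero sets.

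On the dense set $\mathcal T^\circ\setminus Z$, the functions in $\mathcal V$ take distinct values. The *cell* of $f$ is the open subset of $\mathcal T^\circ\setminus Z$ on which $f=v^*$.

A point $w\in\mathcal T^\circ$ is *regular* if exactly one $P\in\mathcal P$ vanishes there, and $\partial_xP(w)\ne0$ for every variable $x$ occurring in $P$. Near such a point, the two sides $\{P>0\}$ and $\{P<0\}$ lie in the cells of some functions $f^+$ and $f^-$. We call $w$ a *wall point* if $f^+\ne f^-$. In that case
$$f^+-f^-=P^{\,j}u,\qquad u(w)\neq0,\tag{1}$$
where $u$ is rational and bounded on $\mathcal T$. The *order* $j$ is odd, because $f^+-f^-$ changes sign at $w$.

**Classifying the walls:** Let $D(w)$ be the set of pairs that have a coordinate occurring in $P$. These pairs determine on which side of the wall the parameter lies. Let
$$F(w)=\bigcup\{O_\pi:\pi\in\Pi,\ \Delta_\pi(w)=0\}$$
be the set of pairs that can be sampled without regret at $w$. Each wall point has one of three types.

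| Type | Condition | Exponent |
|---|---|---|
| hidden | $D(w)\not\subseteq O$ | $1$ |
| costly | $D(w)\subseteq O$ and $D(w)\not\subseteq F(w)$ | $2/(j+2)$ |
| free | $D(w)\subseteq F(w)$ | $1/2$ if $j=1$, and $0$ if $j\ge3$ |

Let $\alpha$ be the largest exponent of a wall point, with $\alpha=0$ if there is none.

**Choosing the policy:** Suppose $\alpha<1$. A *box* is a product $B=\prod_zB_z$ of nonempty open convex sets $B_z\subseteq\mathcal T_z^\circ$. Let $D(B)$ be the union of $D(w)$ over the *free* wall points $w\in B$. Set
$$n_0=\lceil K^\alpha\rceil,\qquad (n_1,\Gamma)=\begin{cases}(K,\ 6HK)&\text{if }\alpha=1/2,\\ (\lceil K^{2/3}\rceil,\ 6HK^2)&\text{otherwise.}\end{cases}$$
We use the confidence radius $\rho(n)=4\sqrt{\log(\Gamma/n)/n}$, with $\rho(0)=\infty$. Its form is taken from Audibert and Bubeck (2009).

Let $N(z)$ count the samples of $z$ so far. Let $\hat\theta_z$ be a point of $\mathcal T_z$ nearest to their empirical distribution, chosen arbitrarily if $N(z)=0$. The current box has factors
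$$B_z=\{y\in\mathcal T_z^\circ:\|y-\hat\theta_z\|<\rho(N(z))\}.$$

> **Algorithm 1.** In each episode, apply the first rule whose condition holds.
>
> 1. If some $z\in O$ has $N(z)<n_0$, play a policy $\pi$ with $z\in O_\pi$.
> 2. If some pair in $D(B)$ has fewer than $n_1$ samples, take a least-sampled $z\in D(B)$ and a free wall point $w\in B$ with $z\in D(w)$. Play a policy $\pi$ that is optimal at $w$ and has $z\in O_\pi$.
> 3. Otherwise, play a policy $\pi$ such that $\hat\theta$ lies in the closure of the cell of $v_\pi$.

**Regret bound analysis:** The exponent $\alpha$ answers Problem 1.

**Theorem 4.1.** *Let $\Pi$ be admissible. If $\alpha>0$, then $\mathcal R(K)=\Theta(K^\alpha)$. If $\alpha=0$, then $\mathcal R(K)=O(\log^2K)$.*

*Remark 4.2.* The proof shows that the lower bounds hold with probability bounded away from zero. It uses only that an episode yields at most $H$ samples, all from $O_{\pi_k}$. The bounds therefore also apply if the learner may stop early, or restart its policy within the deadline as in Majumdar et al. (2025).

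### 4.2 Proof Sketch for Thm. 4.1

The proof rests on four lemmas, and full details are in App. B. For the lower bound, we place two parameters on opposite sides of a wall.

**Lemma 4.3.** *Let $w$ be a wall point of order $j$, and let $z\in D(w)$. There is a signed coordinate vector $\mathbf e$ belonging to $z$ such that, for all small $\varepsilon>0$ and all $\pi\in\Pi$, the points $\theta^\pm=w\pm\varepsilon\mathbf e$ satisfy:*

*(i) $\Delta_\pi(\theta^+)+\Delta_\pi(\theta^-)\ge c\varepsilon^j$;*

*(ii) $\Delta_\pi(\theta^+)\ge c$ if $z\in O_\pi\setminus F(w)$.*

A learner that rarely samples $z$ cannot tell these parameters apart.

**Lemma 4.4.** *Let $\theta^1,\dots,\theta^r\in\mathcal T$, with $r\le4$, be pairwise within $2\varepsilon$ and agree outside a set $I$ of pairs. Suppose that $\sum_i\Delta_\pi(\theta^i)\ge\gamma$ for every policy available to the learner. Let $N_I$ count the episodes with $O_{\pi_k}\cap I\ne\emptyset$. If $\mathbb P_{\theta^1}(N_I\le\varepsilon^{-2})\ge1/2$, then $\mathbb P_{\theta^i}(R(K)\ge K\gamma/r)\ge c$ for some $i$.*

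At a costly wall the regret is thus at least of order $\min(\varepsilon^{-2},K\varepsilon^j)$. Balancing the two terms gives $K^{2/(j+2)}$.

For the upper bound, we must exclude larger exponents arising where walls meet, become singular, or touch the boundary of $\mathcal T$. The key is that Eq. (1), although found at one regular point, is an identity on all of $\mathcal T$.

Let $\ell$ and $m$ be the least orders of a free and a costly wall point, respectively. A term involving $\ell$ or $m$ is omitted when no such wall point exists.

**Lemma 4.5.** *Suppose no wall point is hidden. Let $B$ be a box whose factors have diameter at most $\varepsilon$ for $z\in D(B)$, and at most $\eta$ for $z\in O$. Then, on the closure $\bar B$:*

*(i) $v^*-f\le C(\varepsilon^\ell+\eta^m)$ if the cell of $f$ meets $B$;*

*(ii) $\Delta_\pi\le C(\varepsilon^{\min(\ell,2)}+\eta^m)$ if $\pi\in\Pi$ is optimal at a free wall point in $B$.*

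It remains to control the estimates. Draw in advance an independent sequence of successors for each pair, and let $\hat\theta_{z,n}$ be the estimate from the first $n$ of them. Put
$$\operatorname{err}(n)=\max_z\sup_{n'\ge n}\|\hat\theta_{z,n'}-\theta_z\|,\qquad \zeta=\max_z\max_{1\le n\le HK}\big(\|\hat\theta_{z,n}-\theta_z\|-\rho(n)\big)_+.$$

**Lemma 4.6.** *For each fixed $i\ge1$, $\mathbb E\operatorname{err}(n)^i=O(n^{-i/2})$. Moreover, $\mathbb E\zeta=O(K^{3/2}/\Gamma^2)$.*

## 5 Deadlines and Policies for LTL

> **Problem 2** [Necessary Deadlines and Unrestricted Policies]. Which exponents occur, how long a deadline is needed for regret $O(\sqrt K)$, and what changes when all policies are allowed?

We begin with deadlines that always suffice.

**Theorem 5.1.** *Let $\Pi$ be admissible.*

*(i) If $H\ge|S|$, then $\mathcal R(K)=O(K^{2/3})$.*

*(ii) If $H\ge|S||Q|$, then $\mathcal R(K)=O(\sqrt K)$.*

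*(iii) For an until formula, either $\mathcal R(K)=0$ or $\alpha\in\{1/2,2/3,1\}$, and $H\ge|S|$ gives $\mathcal R(K)=O(\sqrt K)$.*

Until formulas thus have only the rates known from finite partial monitoring. General formulas realize the whole list.

**Theorem 5.2.** *Let $p_{min}<1/2$. There is a graph with nine states and five actions such that, for every $n\ge1$ and odd $j\ge1$, some formula $\varphi_{n,j}$ has the following properties. Its length is polynomial in $n+j$, and is $O(n^2)$ for fixed $j$. The class of all policies is admissible. For every admissible class,*
$$\mathcal R(K)=\begin{cases}\Theta(K)&\text{if }H\le2,\\ \Theta(K^{2/(j+2)})&\text{if }3\le H\le2^{2^n},\\ \Theta(\sqrt K)&\text{if }H>(n+1)2^{2^n}\text{ and }j=1,\\ O(\log^2K)&\text{if }H>(n+1)2^{2^n}\text{ and }j\ge3.\end{cases}$$

In this construction the controller writes a list of numbers and then bets on the parity of $j$ coin tosses. The list is checked against a random challenge, and only a doubly exponentially long list passes every challenge. The case $j=1$ shows that $|Q|$ in Thm. 5.1(ii) cannot be replaced by $2^{\mathrm{poly}(|\varphi|)}$.

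In general, the class of all policies is not admissible. Let $\Pi_H$ consist of the policies that act arbitrarily for $H$ steps and are positional on the product afterwards. This class is finite and admissible.

**Theorem 5.3.** *Suppose that every state in an end component of the reachable product has optimal value zero or one. Then the conclusions of Thm. 4.1 hold for learners that may use all policies, with $\alpha$ computed for $\Pi_H$.*

The hypothesis holds when maximal end components cannot be left, as in the definition used by Majumdar et al. (2025). It also holds for every safety formula. Indeed, if an end component contains a state of positive value, then a run that stays in it has no bad prefix, so all its states have value one.

Without the hypothesis, a policy can keep learning after the deadline. This can produce a rate inside the gap between $\sqrt K$ and $K^{2/3}$.

**Theorem 5.4.** *For $p_{min}=1/4$ and every $H\ge1$, there are a graph and a formula for which the minimax regret over all policies is $\Theta(K^{4/7})$.*

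## 6 Discussion and Conclusions

For positional learners with a fixed deadline, two features determine the regret exponent: the order to which competing value functions agree along a wall, and whether that wall can be located while playing optimally. A constant deadline suffices for square-root regret, but it may have to be doubly exponential in a power of the formula length.

We have not determined the exact rate when $\alpha=0$, or the best dependence of the constants on the instance. The full set of exponents for unrestricted policies outside the hypothesis of Thm. 5.3 also remains open.

## References

- Alur, R., Bansal, S., Bastani, O., and Jothimurugan, K. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.
- Ashok, P., Křetínský, J., and Weininger, M. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.
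- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Baier, C. and Katoen, J.-P. *Principles of Model Checking*. MIT Press, 2008.
- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- Chatterjee, K., de Alfaro, L., and Henzinger, T. A. The complexity of stochastic Rabin and Streett games. *ICALP*, 2005.
- Courcoubetis, C. and Yannakakis, M. The complexity of probabilistic verification. *Journal of the ACM*, 1995.
- Daws, C. Symbolic and parametric model checking of discrete-time Markov chains. *ICTAC*, 2004.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Kirschner, J., Lattimore, T., and Krause, A. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683, 2023.
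- Kupferman, O. and Vardi, M. Y. From linear time to branching time. *ACM Transactions on Computational Logic*, 2005.
- Lattimore, T. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
- Lin, X. and Zhang, X. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
- Majumdar, R., Salamati, M., and Soudjani, S. Regret-free reinforcement learning for temporal logic specifications. *ICML*, 2025. arXiv:2411.12019.
- Palasamudram, A., Svoboda, J., Bansal, S., and Chatterjee, K. Reinforcement learning for reachability: guaranteeing asymptotic optimality. *ICML*, 2026.
- Perez, M., Somenzi, F., and Trivedi, A. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*, 2024.
- Yang, C., Littman, M. L., and Carbin, M. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022.
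- Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A Graph Identification

Suppose that $H\ge|S|$, $\Pi=\Pi_{\rm pos}$, and the edge set $E$ is unknown. For $C\log K$ episodes, play a uniformly random map $S\to A$. Each reachable edge starts at the end of a simple path from $s_{\mathsf{init}}$, so an episode traverses it with probability at least $(p_{min}/|A|)^{|S|}$.

For a suitable $C$ depending only on $|S|$, $|A|$ and $p_{min}$, all reachable edges are therefore seen with probability at least $1-1/K$. Now run Alg. 1 on the observed graph. Unreachable pairs affect neither values nor observations, so the upper bound for the true graph increases by only $O(\log K)$.

## B Proofs

### B.1 Proof of Lem. 4.3

Choose a coordinate of $z$ that occurs in $P$, and orient $\mathbf e$ so that $\partial_{\mathbf e}P(w)>0$. For small $\varepsilon$ we have $v^*(\theta^\pm)=f^\pm(\theta^\pm)$.

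Along the line $t\mapsto w+t\mathbf e$, the difference $f^+-f^-$ vanishes at $t=0$ to order exactly $j$, by Eq. (1). Hence at least one of the analytic functions $f^+-v_\pi$ and $f^--v_\pi$ vanishes there to order at most $j$. The corresponding gap, $\Delta_\pi(\theta^+)$ or $\Delta_\pi(\theta^-)$, is then at least $c\varepsilon^j$. The constants are uniform in $\pi$ because $\mathcal V$ is finite. This proves (i).

If $z\in O_\pi\setminus F(w)$, then $\Delta_\pi(w)>0$. Continuity and the finiteness of $\mathcal V$ give (ii). ∎

### B.2 Proof of Lem. 4.4

Put $R_i=\sum_k\Delta_{\pi_k}(\theta^i)$. We always have $\sum_iR_i\ge K\gamma$. So for some $i$, the event
$$\mathcal E=\{N_I\le\varepsilon^{-2},\ R_i\ge K\gamma/r\}$$
has $\mathbb P_{\theta^1}(\mathcal E)\ge1/(2r)$.

Stop the interaction as soon as the learner selects a policy that would make $N_I$ exceed $\varepsilon^{-2}$. The stopped transcript determines $\mathcal E$ and contains at most $H\varepsilon^{-2}$ samples from $I$.

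All transition probabilities are at least $p_{min}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each such sample contributes $O(\varepsilon^2)$. By the chain rule, the divergence between the laws of the stopped transcript under $\theta^1$ and $\theta^i$ is at most $C$. Data processing gives
$$\mathbb P_{\theta^1}(\mathcal E)\log\frac1{\mathbb P_{\theta^i}(\mathcal E)}\le C+\log2,$$
and hence $\mathbb P_{\theta^i}(\mathcal E)\ge c$. ∎

### B.3 Proof of Lem. 4.5

All diameters are at most one, so we may assume $\varepsilon,\eta\le1$.

Let $w\in B$ be a wall point. Its polynomial $P$ is Lipschitz on $\mathcal T$, vanishes at $w$, and depends only on the pairs in $D(w)$. Thus on $\bar B$ we have $|P|\le C\varepsilon$ if $w$ is free, and $|P|\le C\eta$ if $w$ is costly. By Eq. (1),
$$|f^+-f^-|\le C(\varepsilon^\ell+\eta^m)\quad\text{on all of }\bar B.\tag{2}$$
The constant is uniform because there are finitely many triples $(f^+,f^-,P)$.

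Next we connect cells through wall points. A non-regular point of $Z\cap\mathcal T^\circ$ is a common zero of two coprime polynomials. These are either two members of $\mathcal P$, or a member and one of its nonzero partial derivatives. The non-regular points therefore lie in an algebraic set $\Sigma$ of dimension at most $d-2$, which is empty if $d\le1$.

Suppose the cells of $f$ and $g$ meet $B$, and fix $y\in B$ in the cell of $f$. The points $y'$ for which the segment $[y,y']$ meets $\Sigma$ lie in a semialgebraic cone of dimension at most $d-1$. The cell of $g$ is open, so it contains a point $y'\in B$ outside this cone.

The segment $[y,y']$ lies in $B$ and meets $Z$ finitely often, since $y\notin Z$. Along it, the optimal function changes only at wall points. After removing repetitions, we get a chain from $f$ to $g$ with at most $|\mathcal V|$ steps, each satisfying Eq. (2). Hence $|f-g|\le C(\varepsilon^\ell+\eta^m)$ on $\bar B$. By density and continuity, $v^*$ equals on $\bar B$ the maximum of all such $g$. This proves (i).

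For (ii), let $\pi$ be optimal at a free wall point $w\in B$ of order $j\ge\ell$. The difference $v_\pi-f^+$ vanishes at $w$. So it is either zero or of the form $P^iu'$, with $i\ge1$, $u'$ bounded on $\mathcal T$, and $u'(w)\ne0$. Near $w$,
$$v_\pi-f^+\le v^*-f^+\le|f^+-f^-|\le C|P|^j.$$
If $i=1$, the left side is at least $c|P|$ on one side of the wall, which forces $j=1$. Thus $i\ge\min(\ell,2)$, and $|v_\pi-f^+|\le C\varepsilon^{\min(\ell,2)}$ on $\bar B$. The cell of $f^+$ meets $B$, so (i) completes the proof. ∎

### B.4 Proof of Lem. 4.6

Let $W_N=\max_z\max_{N\le n<2N}\|\hat\theta_{z,n}-\theta_z\|$. Passing to a nearest point of $\mathcal T_z$ at most doubles the empirical error. So $W_N\ge t$ implies that, in some coordinate, a centered partial sum of at most $2N$ indicators has absolute value at least $Nt/2$. Hoeffding's maximal inequality gives
$$\mathbb P(W_N\ge t)\le2d\,e^{-Nt^2/4}.$$
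Hence $\mathbb EW_N^i=O(N^{-i/2})$. Summing over $N=n,2n,4n,\dots$ proves the first claim.

Since $\rho$ is decreasing, $\zeta\le\sum_N(W_N-\rho(2N))_+$, where $N$ ranges over the powers of two up to $HK$. Integrating the tail bound gives
$$\mathbb E(W_N-\rho(2N))_+\le CN^{-1/2}e^{-N\rho(2N)^2/4}=CN^{-1/2}(2N/\Gamma)^2.$$
These terms sum to $O(K^{3/2}/\Gamma^2)$. ∎

### B.5 Proof of Thm. 4.1

**Lower bound.** Let $w$ be a wall point of exponent $\alpha>0$, and let $K$ be large. We apply Lem. 4.4 to the points of Lem. 4.3, with $\theta^1=\theta^+$, $I=\{z\}$ and $\gamma=c\varepsilon^j$.

- If $w$ is hidden, take $z\in D(w)\setminus O$ and a small constant $\varepsilon$. Then $N_I=0$, and the regret is $\Omega(K)$.
- If $w$ is free and $j=1$, take any $z\in D(w)$ and $\varepsilon=K^{-1/2}$. Then $N_I\le\varepsilon^{-2}$, and the regret is $\Omega(\sqrt K)$.
- If $w$ is costly, take $z\in D(w)\setminus F(w)$ and $\varepsilon=K^{-1/(j+2)}$. If $\mathbb P_{\theta^+}(N_I>\varepsilon^{-2})>1/2$, then Lem. 4.3(ii) gives regret at least $c\varepsilon^{-2}$ on that event. Otherwise Lem. 4.4 gives regret at least $cK\varepsilon^j$. Both bounds are $\Omega(K^{2/(j+2)})$.

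In each case the bound holds with probability at least $c$ under $\theta^+$ or $\theta^-$, and hence in expectation.

**Upper bound.** The case $\alpha=1$ is trivial, so let $\alpha<1$ and run Alg. 1.

In each episode define $\theta'_z$ by moving from $\hat\theta_z$ straight towards $\theta_z$, stopping at $\theta_z$ or after distance $\rho(N(z))$. Then $\theta'\in\bar B$ and $\|\theta'-\theta\|\le\zeta$. The gaps are uniformly Lipschitz, so
$$\Delta_\pi(\theta)\le\Delta_\pi(\theta')+C\zeta.$$
By Lem. 4.6, the last term contributes $O(\sqrt K)$ in total if $\alpha=1/2$, and $O(1)$ otherwise. It remains to bound the gaps at $\theta'$.

Rules 1 and 2 target a pair $z$ and, given the past, sample it with probability at least $p_{min}^H$. So for each $z$ and $n$, the expected number of episodes that target $z$ while $N(z)=n$ is at most $p_{min}^{-H}$.

*Rule 1* therefore contributes $O(n_0)=O(K^\alpha)$.

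*Rule 2* targets a least-sampled pair of $D(B)$. By Lem. 4.5(ii), it contributes at most
$$C\sum_{n_0\le n<n_1}\big(\rho(n)^{\min(\ell,2)}+\rho(n_0)^m\big).\tag{3}$$

For *Rule 3*, shrink the box to
$$B'_z=\{y\in B_z:\|y-\hat\theta_z\|<\|\theta_z-\hat\theta_z\|+1/K\}.$$
Then $\theta'\in\bar B'$ and $D(B')\subseteq D(B)$. The box $B'$ is the intersection of $\mathcal T^\circ$ with a neighborhood of $\hat\theta$, so it meets the cell of the chosen policy. Pairs in $D(B')$ have at least $n_1$ samples, and pairs in $O$ have at least $n_0$. Lem. 4.5(i) bounds the gap by $C(\operatorname{err}(n_1)^\ell+\operatorname{err}(n_0)^m+1/K)$. By Lem. 4.6, this rule contributes at most
$$C\big(Kn_1^{-\ell/2}+Kn_0^{-m/2}+1\big).\tag{4}$$

There are three cases.

- If $\alpha=2/3$, then $n_0=n_1$. The sum (3) is empty, and (4) is $O(K^{2/3})$.
- If $\alpha=1/2$, then $\ell=1$, and $m\ge3$ if it is defined. Comparison with $\int_0^1\sqrt{\log(6H/x)/x}\,dx<\infty$ gives $\sum_{n\le K}\rho(n)=O(\sqrt K)$. Also $K\rho(n_0)^m=o(\sqrt K)$. So (3) and (4) are $O(\sqrt K)$.
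- If $\alpha<1/2$, then $\ell\ge3$ if it is defined. The terms involving $\ell$ total $O(\log^2K)$ in (3) and $O(1)$ in (4). If $m$ is undefined, then $\alpha=0$ and we are done. Otherwise $\alpha=2/(m+2)$ and $n_0^{-m/2}\le K^{\alpha-1}$. The terms involving $m$ are then $O(K^{\alpha-1/3}\log^{m/2}K)$ in (3) and $O(K^\alpha)$ in (4). ∎

### B.6 Proof of Thm. 5.1

Let $w$ be a wall point. At each point of a cell, some positional policy is optimal and the functions in $\mathcal V$ take distinct values. Hence $f^\pm=v_{\pi^\pm}$ for some $\pi^\pm\in\Pi_{\rm pos}$. By continuity, both policies are optimal at $w$.

Let $z\in D(w)$. As in B.1, the difference $f^+-f^-$ is nonconstant in some coordinate of $z$. So $\pi^+$ or $\pi^-$ plays $z$ with positive probability.

In particular, $z$ is reachable. Following a simple path, some map $S\to A$ plays it within $|S|$ steps. So no wall point is hidden if $H\ge|S|$, which proves (i).

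A policy in $\Pi_{\rm pos}$ that can play $z$ can do so within $|S||Q|$ steps. So every wall point is free if $H\ge|S||Q|$, which proves (ii).

For an until formula we can take $\pi^\pm$ to be maps $S\to A$. Then every wall point is free once $H\ge|S|$.

Moreover, each coordinate occurs in at most one row of the linear system for the reachability probabilities of such a policy. By Cramer's rule, $f^+$ and $f^-$ are quotients of polynomials of degree at most one in each coordinate, with denominators that do not vanish on $\mathcal T$. The numerator of $f^+-f^-$ thus has degree at most two along the line in B.1. Hence $j\le2$, and $j=1$ because $j$ is odd.

Finally, if there is no wall point, Lem. 4.5(i) with $B=\mathcal T^\circ$ gives a policy that is optimal everywhere. This proves (iii). ∎

### B.7 Proof of Thm. 5.2

**The graph.** The states are
$$\mathsf{init},\ \#,\ \mathsf 0,\ \mathsf 1,\ \mathsf{even},\ \mathsf{odd},\ \mathsf{coin},\ \mathsf{head},\ \mathsf{tail},$$
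each with its own atomic proposition. The actions are $\#,\mathsf 0,\mathsf 1,\mathsf{even},\mathsf{odd}$.

From the first four states, each action leads to the state of the same name. From $\mathsf{even}$, $\mathsf{odd}$, $\mathsf{head}$ and $\mathsf{tail}$, every action leads to $\mathsf{coin}$. At $\mathsf{coin}$, the action $\#$ is a *toss*: it leads to $\mathsf{head}$ with probability $(1+x)/2$ and otherwise to $\mathsf{tail}$. The other actions stay at $\mathsf{coin}$. The only parameter is $x$, with $|x|\le1-2p_{min}$.

**The formula.** Put $\mathsf{bet}=\mathsf{even}\vee\mathsf{odd}$, which holds at most once along a run. Define
$$a_r=\bigcirc^r\mathsf 1,\qquad b_r=\Diamond(\mathsf{bet}\wedge\bigcirc^{2r}\mathsf{head}).$$
Let $g_{n+1}=\mathsf{false}$ and $g_r=(a_r\wedge\neg b_r)\vee((a_r\leftrightarrow b_r)\wedge g_{r+1})$. Set
$$\mathsf{gt}=\#\wedge g_1,\qquad \mathsf{eq}=\#\wedge\bigwedge_{r=1}^n(a_r\leftrightarrow b_r).$$
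Let $\mathsf{par}$ say that an even number of $b_{n+1},\dots,b_{n+j}$ are false. A balanced Boolean formula expresses this with $O(j^2)$ occurrences of the $b_r$. Let $\varphi_{n,j}$ be the conjunction of
$$\Diamond\Big(\mathsf{bet}\wedge\bigwedge_{r=1}^{n+j}\bigcirc^{2r}(\mathsf{head}\vee\mathsf{tail})\Big),\tag{5}$$
$$\Box\big((\mathsf{init}\vee\mathsf{gt})\to\bigcirc(\neg\mathsf{gt}\ \mathsf U\ \mathsf{eq})\big),\tag{6}$$
$$(\Diamond\mathsf{even})\leftrightarrow\mathsf{par}.\tag{7}$$
Each $a_r$ and $b_r$ has length $O(r)$, which gives the stated length bounds.

Formula (5) requires a bet followed by $n+j$ tosses without delay. The first $n$ tosses are the binary digits of a *challenge* $y\in\{0,\dots,2^n-1\}$.

Each visit to $\#$ defines an *entry*, namely the number with digits $a_1,\dots,a_n$ at that position. The states $\#$ and $\mathsf 1$ occur only before the bet, so the list of entries is fixed before any toss.

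Formula (6) says that the list *passes* $y$: when it is cut at the entries greater than $y$, every piece, including the first and the last, contains an entry equal to $y$.

**Lists that pass every challenge.** For such a list, let $L_y$ count the entries that are at least $y$. Passing $y$ gives $L_y-L_{y+1}\ge L_{y+1}+1$. Since $L_{2^n}=0$, we get $L_0\ge2^{2^n}-1$.

This length is attained by the ruler sequence $\omega_{2^n-1}$, where $\omega_0=(0)$ and $\omega_y=\omega_{y-1}\,y\,\omega_{y-1}$. Cutting it at the entries greater than $y$ leaves copies of $\omega_y$, each of which contains $y$.

**The wall.** For a fixed policy, the first $n+j$ coin outcomes determine whether the formula holds. So there are finitely many value functions, all polynomial, and the class of all policies is admissible.

A policy that never bets has value zero. Any other policy has value at most
$$\mathbb P(\text{its list passes the challenge})\cdot(1\pm x^j)/2,$$
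where the sign is given by its bet. Equality holds if it tosses without delay. Hence $v^*=(1+|x|^j)/2$. For every admissible class, the only wall point is $x=0$, and it has order $j$.

If $H\le2$, no toss is observed, so the wall point is hidden. If $H\ge3$, the positional policy that bets immediately and then tosses observes the coin.

Every challenge has positive probability, so a policy that is optimal at $x=0$ must pass all of them. It cannot bet before time $2^{2^n}$. The wall point is therefore costly for $3\le H\le2^{2^n}$.

Finally, write the ruler sequence with $n+1$ symbols per entry, bet, and toss. This policy is optimal at $x=0$, and its first toss is transition number $(n+1)(2^{2^n}-1)+3$. To make it positional, erase the loops in its deterministic product path to $\mathsf{coin}$, and continue with an optimal positional policy. By (5), that policy tosses at once. So the wall point is free for $H>(n+1)2^{2^n}$.

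Thm. 4.1 now gives all four cases. ∎

### B.8 Proof of Thm. 5.3

The upper bound for $\Pi_H$ applies directly, and the set $O$ is the same for $\Pi_H$ and for all policies. It therefore suffices to extend Lem. 4.3, at a wall point $w$ for $\Pi_H$, to every policy $\pi$.

For (ii), replace $\pi$ after step $H$ by a positional policy that is optimal at $\theta^+$ from every product state. The result lies in $\Pi_H$, has the same set $O_\pi$, and has no larger gap at $\theta^+$.

For (i), let $X$ be the set of reachable product states, $T^\times_\theta$ the product transition function, and $V_\theta(x)$ the optimal value from $x$. Define
$$G_\theta(x,a)=V_\theta(x)-\sum_{x'}T^\times_\theta(x'|x,a)V_\theta(x')\ge0.$$
If $\pi$ can play $(x,a)$ after $t$ transitions, then switching to an optimal policy at that history shows that
$$\Delta_\pi(\theta)\ge p_{min}^{\,t}\,G_\theta(x,a).\tag{8}$$

Each $V_\theta(x)$ is a maximum of finitely many rational functions without poles on $\mathcal T$. So for small $\varepsilon>0$, the sum $G_{\theta^+}(x,a)+G_{\theta^-}(x,a)$ agrees with a function of $\varepsilon$ that is analytic at zero. Either it is at least $c\varepsilon^j$, in which case we call $(x,a)$ *bad*, or it is $O(\varepsilon^{j+1})$. By Eq. (8), it suffices to show that every policy can play a bad pair within $|X|$ steps.

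Suppose not. Let $X_0=X$, and let $X_{i+1}$ be the set of states that have a non-bad action with all successors in $X_i$. These sets decrease, so they stabilize by $i=|X|$. By assumption, $X_{|X|}$ contains the initial state. Hence some positional policy avoids bad pairs forever. On the states of value one, replace it by an almost surely winning positional policy, which never leaves those states. Call the result $\sigma\in\Pi_{\rm pos}$.

Every bottom component of the chain induced by $\sigma$ is an end component. By hypothesis, the first time $\tau$ at which the state has value zero or one thus satisfies $\mathbb E\tau\le|X|p_{min}^{-|X|}$. Telescoping gives
$$\Delta_\sigma(\theta^\pm)=\mathbb E_{\theta^\pm}\sum_{t<\tau}G_{\theta^\pm}(x_t,a_t)=O(\varepsilon^{j+1}).$$
This contradicts Lem. 4.3(i) for $\Pi_H$. ∎

### B.9 Proof of Thm. 5.4

**The instance.** At the initial state the controller can wait, toss one of three coins, declare an index $r\in\{2,3\}$, or place a bet $(\sigma_2,\sigma_3)\in\{\pm1\}^2$. Waiting is a self-loop. Every other action leads to a separately labeled state that records the action and its outcome, and then returns to the initial state. Coin $i$ has outcomes $\pm1$ with mean $x_i\in[-1/2,1/2]$.

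The formula requires the following sequence:

1. $H$ waits and then a declaration $r$;
2. finitely many tosses of coins $1$ and $r$ only;
3. a bet;
4. five tosses of coin 1, two of coin 2, and two of coin 3.

Call the last nine outcomes $a_1,\dots,a_4,\xi_1,\xi_2,\xi_2',\xi_3,\xi_3'$. The formula also requires that exactly one $a_i$ equals $+1$, and that for this $i$ the $i$th entry of
$$(\sigma_2\xi_1,\ -\sigma_2\xi_2\xi_2',\ \sigma_3\xi_1,\ \sigma_3\xi_3\xi_3')$$
equals $+1$. All of this is expressible with next operators and one until operator for each $r$.

A bet followed by the prescribed tosses succeeds with probability
$$\frac{(1+x_1)(1-x_1)^3}{32}\Big(4+\sigma_2(x_1-x_2^2)+\sigma_3(x_1+x_3^2)\Big).$$
The prefactor is bounded above and below by positive constants. Thus a wrong $\sigma_2$ costs $\Theta(|x_1-x_2^2|)$, a wrong $\sigma_3$ costs $\Theta(|x_1+x_3^2|)$, and breaking the sequence costs $\Theta(1)$.

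**Lower bound.** Put $\varepsilon=K^{-2/7}$, with $K$ large, and consider the four parameters
$$(\varepsilon,\ \sqrt\varepsilon\pm\varepsilon,\ \sqrt\varepsilon),\qquad(-\varepsilon,\ \sqrt\varepsilon,\ \sqrt\varepsilon\pm\varepsilon).$$
At the first two, $x_1-x_2^2$ has opposite signs and magnitude at least $\varepsilon^{3/2}$. The same holds for $x_1+x_3^2$ at the last two.

A policy of positive value declares before any toss, so its declaration is fixed. If it declares $3$, its probability of legally reaching any given bet is the same at the first two parameters. Its gaps there sum to at least $c\varepsilon^{3/2}$. If it declares $2$, the same argument applies to the last two parameters. A policy of value zero has gap at least $c$ everywhere, and this includes every policy that tosses before the deadline.

Apply Lem. 4.4 with $I$ consisting of the three coins, as in the costly case of B.5. The regret is at least $c\min(\varepsilon^{-2},K\varepsilon^{3/2})=cK^{4/7}$.

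**Upper bound.** Spend $n=\lceil K^{4/7}\rceil$ episodes sampling each coin. Let $\hat x$ be the vector of empirical means and $e=\|\hat x-x\|$.

In every later episode, play the following policy. It waits $H$ steps, and declares $r=2$ if $\hat x_1\ge0$ and $r=3$ otherwise. It tosses coins $1$ and $r$ a further $K^2$ times each, obtaining estimates $\tilde x_1,\tilde x_r$ with maximum error $e'$. It then places the bet that is optimal for these two estimates and the old estimate of the remaining coin, and completes the sequence.

Suppose $r=2$; the other case is symmetric. A wrong $\sigma_2$ costs $O(e')$. If $\sigma_3$ is wrong, then
$$|x_1+x_3^2|\le e'+|x_3^2-\hat x_3^2|,$$
and one of $x_1+x_3^2$ and $\tilde x_1+\hat x_3^2$ is nonpositive. Since $\hat x_1\ge0$, both $x_1$ and $\tilde x_1$ are at least $-e-e'$. Hence $\min(x_3^2,\hat x_3^2)\le e+e'$, and
$$|x_3^2-\hat x_3^2|\le e\big(2\sqrt{e+e'}+e\big)=O(e^{3/2}+e').$$
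The expected gap in each later episode is therefore $O(n^{-3/4}+1/K)$. The total regret is $O(n+Kn^{-3/4})=O(K^{4/7})$. ∎
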